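# Sinkhorn MPC with one iteration per step: Explicit stability regions for nonlinear constrained agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn MPC steers $N$ agents to $N$ targets while updating an entropic transport plan by one Sinkhorn iteration per time step. Its stability is known locally, for unconstrained linear agents, when the regularization parameter $\varepsilon$ is sufficiently small or large. We extend this result to nonlinear agents with state constraints, give explicit ranges of $\varepsilon$, and make it nonlocal. For large $\varepsilon$, stability is global. For small $\varepsilon$, every assignment has a stable equilibrium that attracts an explicit region independent of $\varepsilon$, and the threshold has the optimal order $1/\log N$. For the energy cost, we obtain a stability criterion with a sharp constant and show that exactly $N!$ equilibria are stable for small $\varepsilon$. Finally, for any fixed number of Sinkhorn iterations per step, we construct two agents for which almost no trajectory converges.

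## I. Introduction

To move a population of agents into a prescribed configuration, a controller must decide both where each agent goes and how it gets there. Ito and Kashima [1] proposed to make the two decisions together. Their method, Sinkhorn MPC, performs one iteration of the Sinkhorn algorithm [4], [5] at each sampling instant. The resulting coupling defines temporary targets, which the agents follow by model predictive control (MPC).

The main theorem of [1] concerns unconstrained linear agents with an energy cost. It states that an isolated equilibrium is locally asymptotically stable if $\varepsilon$ is sufficiently large, or if $\varepsilon$ is sufficiently small and the equilibrium is exponentially close to an assignment. Neither the thresholds nor the regions of attraction are quantified, and nonlinear agents with state constraints are left open. The subsequent papers [2], [3] prove global convergence results for a continuous-time model in which the exact coupling is available at every instant, and [3] extends the local theorem to underactuated linear agents. The recent descent guarantees in [6] also solve transport problems in each control cycle.

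An optimizer running inside a control loop is usually analyzed through its contraction rate and a small-gain theorem [7]. This is difficult here, because the contraction rate of the Sinkhorn algorithm is exponentially close to one for small $\varepsilon$. We use instead an entropy dissipation inequality in which that rate does not appear. The algorithm is unchanged, and the results are as follows.

1. Theorem 1 covers nonlinear and constrained agents that track constant targets exponentially. It gives global stability above an explicit threshold and explicit regions of attraction below another. It contains [1, Theorem 1] and needs no isolation assumption.
2. For the energy cost, Theorem 2 gives a criterion for exponential stability at any $\varepsilon$, a sharp threshold for global stability of identical agents, and all the stable equilibria for small $\varepsilon$.
3. Theorem 3 shows that a restriction on $\varepsilon$ is necessary. Between the two regimes, every equilibrium can be unstable.

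Several ingredients come from earlier work. For a fixed cost, the relative entropy of the marginal error is known to decrease along Sinkhorn iterations; see, e.g., [8]. Lipinski and Buze [9, Eq. (7)] proved a perturbed version for a changing temperature, which is the closest precedent of Lemma 2. The proofs of Theorem 2(i), (ii) follow the pattern of the circle criterion [10], and the threshold in (i) is the analogue of the critical temperature in deterministic annealing [11].

*Organization:* Section II collects facts on the Sinkhorn algorithm. Section III states the model, and Section IV gives examples. Section V treats general agents and Section VI the energy cost. Section VII concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_G^2:=x^\top Gx$. The $i$th row of $Q$ is $Q_i$. For positive arrays of equal total mass, $\mathrm{KL}(q|q'):=\sum_j q_j\log(q_j/q'_j)$ and $J(q,q'):=\mathrm{KL}(q|q')+\mathrm{KL}(q'|q)$. For a sequence $v$, put $\Delta v(k):=v(k+1)-v(k)$ and $|v|_K:=(\sum_{0\le k<K}\|v(k)\|^2)^{1/2}$. A superscript $+$ denotes the next value of a variable.

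## II. Background on the Sinkhorn algorithm

Let $C\in\mathbb R^{N\times N}$, $N\ge2$, be a cost matrix divided by $\varepsilon$. Let $a=\log\alpha\in\mathbb R^N$ be the logarithm of the row scaling, regarded modulo constant vectors. One Sinkhorn iteration is

$$
R_{ij}=\frac{e^{a_i-C_{ij}}}{\sum_l e^{a_l-C_{lj}}},\qquad r_i=\sum_jR_{ij},\qquad Q_{ij}=\frac{R_{ij}}{r_i},\qquad a_i^+=a_i-\log r_i. \tag{1}
$$

In the notation of [1], the coupling is $P=Q/N$ and the column scaling is $\beta_j=1/(N\sum_le^{a_l-C_{lj}})$. The map $a\mapsto a^+$ is a contraction in Hilbert's projective metric, uniformly over bounded sets of $C$ [5, Remarks 4.12, 4.14].

Since $\sum_ir_i=N$, the marginal error $h(r):=\sum_ir_i\log r_i$ is nonnegative. It vanishes exactly at the fixed point, where $r=1_N$ and $Q$ is doubly stochastic. If $Q,Q'$ are the doubly stochastic scalings of $e^{-C},e^{-C'}$, the scaling variables cancel in $\sum_{i,j}(Q_{ij}-Q'_{ij})\log(Q_{ij}/Q'_{ij})$. Hence

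$$
\sum_iJ(Q_i,Q_i')=\sum_{i,j}(Q_{ij}-Q'_{ij})(C'_{ij}-C_{ij}). \tag{2}
$$

Fix targets $y_1,\dots,y_N\in\mathbb R^n$ with convex hull $\mathbb X$ and diameter $D>0$. We need a variant of Pinsker's inequality.

**Lemma 1.** Let $q,q'$ be positive probability vectors, $m=\sum_jq_jy_j$, and $m'=\sum_jq'_jy_j$. Then
$$\|m-m'\|^2\le2v\,\mathrm{KL}(q|q'),\qquad \|m-m'\|^2\le vJ(q,q')$$
with $v=D^2/4$. If $q_l,q'_l\ge1-\nu$ for some $l$, the same holds with $v=\nu D^2$. △

*Proof.* Put $q^t=q'+t(q-q')$ and $\psi(t)=\mathrm{KL}(q^t|q')$. In either case, the variance of $y_j$ under $q^t$ is at most $v$ in every unit direction. By the Cauchy–Schwarz inequality,
$$\psi''(t)=\sum_j(q_j-q_j')^2/q^t_j\ge\|m-m'\|^2/v.$$
Since $\psi(0)=\psi'(0)=0$, the first bound follows. Symmetrizing gives the second. ∎

## III. Problem formulation

Agent $i$ evolves in a closed set $\mathcal X_i$ with $\mathbb X\subseteq\mathcal X_i\subseteq\mathbb R^n$. Given the state $x$ and a target $m\in\mathbb X$, its MPC law produces the next state $F_i(x,m)\in\mathcal X_i$. Its transport cost to $y_j$ is $c_i(x,y_j)\ge0$. Sinkhorn MPC with barycentric targets consists of (1) and

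$$
C_{ij}=\frac{c_i(x_i,y_j)}{\varepsilon},\qquad m_i=\sum_jQ_{ij}y_j,\qquad x_i^+=F_i(x_i,m_i). \tag{3}
$$

**Assumption 1.** Each $c_i(\cdot,y_j)$ is locally Lipschitz and vanishes at $y_j$. There are $\Gamma\ge1$, $\rho\in[0,1)$, and functions $V_i$ such that, for all $x\in\mathcal X_i$ and $m,m'\in\mathbb X$,

$$
\begin{gathered}
\|x-m\|\le V_i(x,m)\le\Gamma\|x-m\|,\qquad V_i(F_i(x,m),m)\le\rho V_i(x,m),\\
|V_i(x,m)-V_i(x,m')|\le\Gamma\|m-m'\|.
\end{gathered}
$$
△

This is a condition on each agent separately, and it does not require $F_i$ to be continuous. Put
$$g:=\frac{\Gamma}{1-\rho},\qquad \mathcal Y_i:=\{x\in\mathcal X_i:\operatorname{dist}(x,\mathbb X)\le2gD\}.$$
Let $\Lambda>0$ be a common Lipschitz constant of the functions $c_i(\cdot,y_j)$ on the compact sets $\mathcal Y_i$. Define

$$
M:=\frac{g\Lambda D}{\varepsilon},\qquad \nu:=\frac1{64M^2},\qquad \delta_0:=\min_i\min_{j\ne l}c_i(y_l,y_j)\le\Lambda D.
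$$

Along a trajectory, $V_i(x_i^+,m_i^+)\le\rho V_i(x_i,m_i)+\Gamma\|\Delta m_i\|$. Thus the tracking error $e:=x-m$ obeys

$$
\|e_i(k)\|\le\Gamma\rho^k\|e_i(0)\|+\Gamma\sum_{l<k}\rho^{k-1-l}\|\Delta m_i(l)\|. \tag{4}
$$

A state $(x,a)$ is an equilibrium if and only if the continuous function
$$E(x,a):=\|e\|^2+h(r)$$
vanishes there. The state used in [1] is $(x,\beta)$, and asymptotic stability is the same for both choices. Indeed, $(x,\beta)$ is a continuous function of $(x,a)$, and $(x^+,a^+)$ is a function of $(x,\beta)$ that is continuous at equilibria.

## IV. Examples

As in [1], let $c_i(x,m)$ be the minimum of $\sum_{k<T_h}\ell_i(x(k),u(k);m)$ subject to the dynamics, $x(k)\in\mathcal X_i$, $x(0)=x$, and $x(T_h)=m$. Let $F_i(x,m)$ be the state $x(1)$ of an optimal path.

For $x^+=A_ix+B_iu$ with $A_i,B_i$ invertible, the *energy cost* is $\ell_i=\|u-B_i^{-1}(m-A_im)\|^2$. If $\mathcal X_i=\mathbb R^n$, then [1, Section V]

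$$
c_i(x,m)=\|x-m\|_{\mathcal G_i}^2,\qquad F_i(x,m)=\bar A_ix+(I-\bar A_i)m. \tag{5}
$$

Here, with $G_i=\sum_{k<T_h}A_i^kB_iB_i^\top(A_i^\top)^k$,
$$\mathcal G_i=(A_i^{T_h})^\top G_i^{-1}A_i^{T_h}\succ0,\qquad \bar A_i=A_i-B_iB_i^\top(A_i^\top)^{T_h-1}G_i^{-1}A_i^{T_h}.$$

**Proposition 1.** Assumption 1 holds if each agent is of one of the following types.

(a) The dynamics is $x^+=f_i(x)+B_iu$ with $f_i$ Lipschitz and $B_i$ invertible, the closed set $\mathcal X_i\supseteq\mathbb X$ is arbitrary, and $\ell_i=\|x-m\|^2+\|u-B_i^{-1}(m-f_i(m))\|^2$.

(b) The agent has the energy cost, and $\mathcal X_i$ is either $\mathbb R^n$ or a compact convex set containing $\mathbb X$ in its interior.

(c) The costs are as in Assumption 1, $F_i$ is Lipschitz, and the iterates $F_m^k$ of $F_i(\cdot,m)$ satisfy $\|F_m^k(x)-m\|\le\Gamma_0\rho_0^k\|x-m\|$ for constants $\Gamma_0$ and $\rho_0<1$. △

*Proof.* We drop the index $i$. In (a) and (b), the path determines the inputs. So $\sqrt c$ is the minimum, over $x(1),\dots,x(T_h-1)\in\mathcal X$, of the norm of a vector that is uniformly Lipschitz in $(x,m)$. Hence $\sqrt c$ is Lipschitz, and it vanishes at $x=m$. As usual in MPC [12], we shift an optimal path by deleting $x(0)$ and repeating $m$ at the end.

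(a) We have $c\ge\|x-m\|^2$, and the shifted path gives $c(F(x,m),m)\le c(x,m)-\|x-m\|^2$. Thus $V=\sqrt c$ works.

(b) Since $c\ge\|x-m\|_{\mathcal G}^2$, a multiple of $\sqrt c$ works if the ratio $c(F(x,m),m)/c(x,m)$ has supremum less than one over $x\ne m$. Let $x(t)$ be the last state of the optimal path that differs from $m$. If $t=0$, the ratio is zero. Otherwise the shifted path contains $x(t),m,m$ in succession. Replacing the middle state by $m+\theta A(x(t)-m)$ is feasible for small $\theta>0$ and changes the cost by
$$-2\theta\|B^{-1}A(x(t)-m)\|^2+O(\theta^2).$$
Hence the ratio is less than one. It is continuous, because the optimal path is obtained by projection onto a fixed convex set. If $\|x-m\|$ is small, or if $\mathcal X=\mathbb R^n$, the constraint is inactive and the ratio depends only on the direction of $x-m$. Compactness now bounds the supremum.

(c) Choose $\rho\in(\rho_0,1)$ and $l\ge1$ with $\Gamma_0\rho_0^l\le\rho^l$. Then $V(x,m)=\sum_{k<l}\rho^{-k}\|F_m^k(x)-m\|$ works. ∎

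Type (c) includes the underactuated agents of [3, Theorem 2].

## V. Stability of Sinkhorn MPC for general agents

Assumption 1 is in force throughout this section. After relabeling the targets, it suffices to study the assignment of agent $i$ to $y_i$.

### A. Dissipation of the marginal error

The next inequality bounds the change of the coupling by the change of the cost.

**Lemma 2.** Let $\phi:=C-C^+$. If $|\phi_{ij}|\le1$ for all $i,j$, then
$$
h(r^+)-h(r)+\sum_ir_i^+\,\mathrm{KL}(Q_i^+|Q_i)\le\frac34\sum_{i,j}R^+_{ij}\phi_{ij}^2.
$$
△

*Proof.* By (1),
$$\log(R^+_{ij}/Q_{ij})=\phi_{ij}+\log(\beta_j^+/\beta_j). \tag{6}$$
The matrices $R$ and $R^+$ have the same column sums. Therefore

$$
\begin{aligned}
\sum_{i,j}(R^+_{ij}-R_{ij})\phi_{ij}&=\sum_{i,j}(R^+_{ij}-R_{ij})\log\frac{R^+_{ij}}{Q_{ij}}\\
&=h(r^+)+\sum_ir_i^+\mathrm{KL}(Q_i^+|Q_i)+\mathrm{KL}(R|R^+)-h(r).
\end{aligned}
$$

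Young's inequality gives $-R_{ij}\phi_{ij}\le R_{ij}\log(R_{ij}/R^+_{ij})-R_{ij}+R^+_{ij}e^{-\phi_{ij}}$. Summing, we get
$$\sum_{i,j}(R^+_{ij}-R_{ij})\phi_{ij}-\mathrm{KL}(R|R^+)\le\sum_{i,j}R^+_{ij}(e^{-\phi_{ij}}-1+\phi_{ij}).$$
Finally, $e^{-t}-1+t\le\frac34t^2$ for $|t|\le1$. ∎

### B. Existence and uniqueness of the equilibrium

Let $Z_i\subseteq\mathcal Y_i$ be compact sets such that each $C_{ij}$ varies by at most $1$ as $x_i$ ranges over $Z_i$. Define
$$\mathcal K:=\{(x,a):\ x_i\in Z_i,\ \ \tfrac12\le r_i\le2,\ \ Q_{ii}\ge1-\nu\ \text{ for all }i\}.$$
This set is compact, since $r_i/r_l\ge\exp(a_i-a_l-\max_{j}C_{ij})$.

**Proposition 2.** At most one equilibrium satisfies $Q_{ii}\ge1-\nu$ for all $i$. If some trajectory remains in $\mathcal K$, this equilibrium exists and every trajectory remaining in $\mathcal K$ converges to it. If, moreover, all trajectories starting near it remain in $\mathcal K$, it is asymptotically stable. △

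*Proof.* Consider two such equilibria and put $J_i=J(Q_i,Q_i')$. Pinsker's inequality gives $\|Q_i-Q_i'\|_1\le\sqrt{J_i}$. Since $x_i=m_i$, Lemma 1 gives $\|x_i-x_i'\|\le D\sqrt{\nu J_i}$. By (2),
$$\sum_iJ_i\le\frac{\Lambda D\sqrt\nu}{\varepsilon}\sum_iJ_i=\frac1{8g}\sum_iJ_i.$$
So $Q=Q'$, and consequently $x=x'$ and $a=a'$.

Now take a trajectory in $\mathcal K$. From (4) and Young's convolution inequality, $|e|_{K+1}\le g(\|e(0)\|+|\Delta m|_K)$. As $\Delta x=\Delta e+\Delta m$, it follows that
$$|\Delta x|_K\le3g(\|e(0)\|+|\Delta m|_K).$$
Sum Lemma 2 over $k<K$, using $|\phi_{ij}|\le\Lambda\|\Delta x_i\|/\varepsilon$ and $\frac12\le r_i^+\le2$:

$$
h(r(K))+\frac12\sum_{k<K}\sum_i\mathrm{KL}(Q_i(k+1)|Q_i(k))\le h(r(0))+\frac{27M^2}{2D^2}\big(\|e(0)\|+|\Delta m|_K\big)^2. \tag{7}
$$

By Lemma 1, the second term on the left is at least $16(M/D)^2|\Delta m|_K^2$. Since $16>27/2$, the quantity $|\Delta m|_K^2$ is bounded by a constant multiple of $E(x(0),a(0))$, uniformly in $K$. The same then holds for $|e|^2_{K+1}$, for $|\Delta x|^2_K$, and for the left side of (7). In particular,

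$$\sup_kE(x(k),a(k))\le\gamma E(x(0),a(0)) \tag{8}$$

with $\gamma$ independent of the trajectory, and $e$, $\Delta x$, $\Delta Q$ tend to zero.

The entries of $Q$ are bounded away from zero on $\mathcal K$, so $\log(Q^+_{ij}/Q_{ij})\to0$. Subtracting (6) for two rows gives $r_i^+/r_l^+\to1$, and hence $r\to1_N$. Every limit point of the trajectory is therefore a zero of $E$ in $\mathcal K$. This proves existence and, by uniqueness, convergence.

Finally, $E$ is continuous and has a single zero on the compact set $\mathcal K$. Thus (8) gives Lyapunov stability under the last hypothesis. ∎

### C. Confinement for small regularization

For small $\varepsilon$, the variable $a$ may drift for an exponentially long time. We show that this drift does not destroy the assignment. Suppose that

$$
0<\varepsilon\le\delta\le\delta_0,\qquad 6\varepsilon\log\frac{15Ng\Lambda D}{\varepsilon}\le\delta. \tag{9}
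$$

For fixed $\delta\in(0,\delta_0]$, this holds for all small $\varepsilon$. Define

$$
\begin{gathered}
\omega_{ij}:=e^{a_i-a_j-c_i(y_i,y_j)/\varepsilon},\qquad \Phi(a):=\sum_{i\ne j}\omega_{ij},\qquad \Omega:=\sum_{i\ne j}R_{ij},\\
\bar\Phi:=N^2e^{-\delta/\varepsilon},\qquad p:=16N^2e^{-\delta/(2\varepsilon)},\qquad \zeta:=Mp,\\
Z_i:=\{x\in\mathcal X_i:\|x-y_i\|\le8gpD\}.
\end{gathered} \tag{10}
$$

Since $15^3\ge16\cdot200$, condition (9) implies

$$M\ge1,\qquad 8\bar\Phi\le p\le\zeta\le\frac1{200NM^2}. \tag{11}$$

**Lemma 3.** Assume (9).

(a) If $x_i\in Z_i$ for all $i$, $\Omega\le p$, and $2\bar\Phi<\Phi(a)\le8\bar\Phi$, then $\Phi(a^+)<\Phi(a)$.

(b) If $\|x_i(0)-y_i\|\le\delta/(4\Gamma\Lambda)$ for all $i$ and $\Phi(a(0))\le4\bar\Phi$, then $\Phi\le8\bar\Phi$ and $\Omega\le p$ at all times, and
$$\|x_i(k)-y_i\|\le\Gamma\rho^k\|x_i(0)-y_i\|+4gpD. \tag{12}$$
△

*Proof.* We use two identities:

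$$
r_i-1=\sum_{j\ne i}(R_{ij}-R_{ji}),\qquad R_{ij}=R_{jj}\,\omega_{ij}e^{t_{ij}}\quad(i\ne j). \tag{13}
$$

Here $|t_{ij}|\le(2\Lambda/\varepsilon)\max_l\|x_l-y_l\|$ whenever $x_l\in\mathcal Y_l$ for all $l$. If $\Omega\le p$, then

$$
R_{jj}\ge1-p,\qquad |r_i-1|\le p,\qquad 1-Q_{ii}\le2p,\qquad \Phi(a^+)\le e^{4p}\Phi(a). \tag{14}
$$

(a) We compare the update of $a$ with a gradient step for the convex function $\Phi$. Since $|t_{ij}|\le16\zeta$, we have $|R_{ij}-\omega_{ij}|\le17\zeta\omega_{ij}$. As $\partial_i\Phi=\sum_{j\ne i}(\omega_{ij}-\omega_{ji})$, this gives
$$\sum_i|r_i-1-\partial_i\Phi|\le34\zeta\Phi.$$
Also, $\sum_i|\log r_i-(r_i-1)|\le\sum_i(r_i-1)^2\le2p\Omega\le3\zeta\Phi$. Hence $d:=a^+-a=-\log r$ satisfies $\|d+\nabla\Phi\|_1\le37\zeta\Phi$.

Since $|\partial_i\Phi|\le\Phi$, we get $|d_i|\le1.2\,\Phi$. The bound $e^t\le1+t+t^2$ for $|t|\le1$ now yields

$$
\Phi(a^+)\le\Phi+\nabla\Phi^\top d+6\Phi^3\le\Phi-\|\nabla\Phi\|^2+43\zeta\Phi^2. \tag{15}
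$$

From $\omega_{ij}\le1$ we obtain $a_i-a_j\le M$, so we may choose the representative of $a$ with $|a_i|\le M/2$. Convexity and $\Phi(0)\le\bar\Phi$ give
$$\Phi/2\le\Phi(a)-\Phi(0)\le\nabla\Phi^\top a\le\tfrac12\sqrt N M\|\nabla\Phi\|.$$
Thus $\|\nabla\Phi\|^2\ge\Phi^2/(NM^2)>43\zeta\Phi^2$ by (11), and (15) proves (a).

(b) We use induction on $k$. Assume the claims at all times before $k$. At those times, (14) gives $\|m_i-y_i\|\le2pD$, and hence
$$V_i(x_i^+,y_i)\le\rho V_i(x_i,y_i)+4\Gamma pD.$$
This proves (12) at time $k$.

Put $k_0=\lfloor1/(8p)\rfloor$. If $k\le k_0$, then (14) gives $\Phi(a(k))\le4e^{1/2}\bar\Phi\le8\bar\Phi$. If $k>k_0$, then $\Gamma\rho^{k-1}\le g/k\le8gp$. Since $\|x_i(0)-y_i\|\le D/4$, (12) shows that $x_i(k-1)\in Z_i$. Now either $\Phi(a(k-1))\le2\bar\Phi$ and (14) applies, or part (a) applies. In both cases $\Phi(a(k))\le8\bar\Phi$.

Finally, (12) gives $\|x_i(k)-y_i\|\le\delta/(4\Lambda)+4gpD\le2gD$. By (13),
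$$\Omega(k)\le8\bar\Phi\,e^{\delta/(2\varepsilon)+8\zeta}\le p.$$
This completes the induction. ∎

### D. Asymptotic stability and regions of attraction

**Theorem 1.** Under Assumption 1, Sinkhorn MPC (1), (3) has the following properties.

(i) If $\varepsilon\ge9g\Lambda D$, there is exactly one equilibrium, and it is globally asymptotically stable.

(ii) Assume (9). For each permutation $\sigma$, exactly one equilibrium satisfies $Q_{i\sigma(i)}\ge1-\nu$ for all $i$. It is asymptotically stable and satisfies
$$1-Q_{i\sigma(i)}\le3N^2e^{-\delta/\varepsilon},\qquad\|x_i-y_{\sigma(i)}\|\le3N^2De^{-\delta/\varepsilon}. \tag{16}$$
It attracts every initial state such that, for all $i\ne j$,
$$
\|x_i(0)-y_{\sigma(i)}\|\le\frac{\delta}{4\Gamma\Lambda},\qquad \varepsilon a_i(0)-\varepsilon a_j(0)\le c_i(y_{\sigma(i)},y_{\sigma(j)})-\delta. \tag{17}
$$
△

*Proof.* (i) Here $M\le1/9$, so $\nu>1$ and the condition on $Q_{ii}$ is vacuous. For $x_i\in\mathcal Y_i$,
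$$0\le C_{ij}\le(2g+1)\Lambda D/\varepsilon\le1/3,$$
so we may take $Z_i=\mathcal Y_i$.

By (4), $\|e_i(k)\|\le\Gamma\rho^k\|e_i(0)\|+gD$. Hence $x_i(k)\in\mathcal Y_i$ for all large $k$, and for all $k\ge0$ if $e(0)$ is small. Suppose this holds at two consecutive times. Since $e^{-a_i^+}=N\sum_je^{-C_{ij}}\beta_j$, we have $|a_i^+-a_l^+|\le1/3$. Therefore $r_i^+\in[e^{-2/3},e^{2/3}]\subset[\frac12,2]$.

Thus every trajectory eventually remains in $\mathcal K$, and those starting near an equilibrium never leave it. Proposition 2 proves (i).

(ii) Let $\sigma$ be the identity. The sets $Z_i$ in (10) lie in $\mathcal Y_i$, and each $C_{ij}$ varies on them by at most $16\zeta\le1$. Condition (17) gives $\Phi(a(0))\le\bar\Phi$. By Lemma 3(b), (14), and $2p\le\nu$, the trajectory eventually remains in $\mathcal K$. Proposition 2 gives existence, uniqueness, and convergence.

The limit satisfies $x_i\in Z_i$, $\Omega\le p$, and $\Phi\le8\bar\Phi$. It is a fixed point, so Lemma 3(a) forces $\Phi\le2\bar\Phi$. Hence $1-Q_{ii}\le\Omega\le2(1+17\zeta)\bar\Phi\le3\bar\Phi$, which gives (16).

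All initial states near this equilibrium therefore satisfy $\Phi\le4\bar\Phi$ and $\|x_i-y_i\|\le4pD$. Moreover, $4pD\le\delta/(4\Gamma\Lambda)$, because $16p\Gamma\Lambda D\le16\zeta\varepsilon\le\delta$. By Lemma 3(b) and (14), their trajectories lie in $\mathcal K$ from time zero. Proposition 2 gives asymptotic stability. ∎

In terms of $x$ and the dual potential $\varepsilon a$, the region (17) does not depend on $\varepsilon$. Its second condition always holds for the usual initialization $\alpha(0)=1_N$. Since $\nu$ is of order $\varepsilon^2$, any branch of equilibria converging exponentially to an assignment eventually coincides with the one in (ii). Together with Proposition 1(b), this recovers [1, Theorem 1].

The agents need not start near their targets. It suffices that, along the path toward a fixed assignment, each target remains cheapest for its own agent after subtracting the initial potentials.

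**Corollary 1.** Suppose also that each $F_i$ is continuous and $\delta_0>0$. Fix $x(0)$, $b\in\mathbb R^N$, and $\sigma$. Let $\xi_i(0)=x_i(0)$ and $\xi_i^+=F_i(\xi_i,y_{\sigma(i)})$, and assume
$$\inf_{k\ge0}\ \min_{i\ne j}\big[c_i(\xi_i(k),y_{\sigma(j)})-b_i-c_j(\xi_j(k),y_{\sigma(j)})+b_j\big]>0.$$
Then, for all small $\varepsilon$, the trajectory from $(x(0),b/\varepsilon)$ converges to the equilibrium associated with $\sigma$. △

*Proof.* Choose $\delta\in(0,\delta_0]$ smaller than the infimum. Since $\xi_i(k)\to y_{\sigma(i)}$, the pair $(x,\varepsilon a)=(\xi(k_1),b)$ satisfies (17) strictly for some $k_1$. Let $\varepsilon\to0$. By induction on $k\le k_1$, we have $x(k)\to\xi(k)$ and $\varepsilon a(k)\to b$, and $R(k)$ tends to the permutation matrix of $\sigma$. So Theorem 1(ii) applies from time $k_1$. ∎

The dependence of (9) on $N$ has the optimal order. Take (5) with $A_i=B_i=I$ and $T_h=1$, and let the targets form a regular simplex with $N\ge3$. Then $g=1$, $\Lambda=6D$, and $\delta_0=D^2$. So (9) holds with $\delta=D^2$ for $\varepsilon\le c_0D^2/\log N$, where $c_0>0$ is an absolute constant.

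Conversely, an equilibrium with all $Q_{ii}\ge1/2$ satisfies
$$Q_{ij}Q_{ji}=Q_{ii}Q_{jj}\,e^{-2(x_i-x_j)^\top(y_i-y_j)/\varepsilon}\ge\tfrac14e^{-2D^2/\varepsilon}.$$
Thus $Q_{ij}+Q_{ji}\ge e^{-D^2/\varepsilon}$. The off-diagonal entries sum to at most $N/2$, which forces $\varepsilon\le D^2/\log(N-1)$.

## VI. Sharp results for the energy cost

We now consider (5) and allow any fixed number $S\ge1$ of iterations (1) per time step. The matrix $Q$ and the scaling $\beta$ are those of the last iteration. The equilibria do not depend on $S$, and at least one exists [1, Proposition 2].

Put $\hat A_i:=\mathcal G_i^{1/2}\bar A_i\mathcal G_i^{-1/2}$. The proof of Proposition 1(b) shows that $\|\hat A_i\|<1$. Define

$$
\begin{gathered}
H_i(\lambda):=(\lambda I-\hat A_i)^{-1}(I-\hat A_i),\qquad D_i:=\max_{j,l}\|y_j-y_l\|_{\mathcal G_i},\\
\kappa_i:=\max_{|\lambda|=1}\lambda_{\max}\Big(\frac{H_i(\lambda)+H_i(\lambda)^*}2\Big)\ge1.
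\end{gathered}
$$

If $\hat A_i$ is symmetric, then $\kappa_i=1$, because $\operatorname{Re}\frac{1-\mu}{\lambda-\mu}\le1$ for $-1<\mu<1$ and $|\lambda|=1$. This covers scalar agents and single integrators with any horizon.

### A. Linearization

Fix an equilibrium with matrix $Q$, and put $\Sigma_i:=\sum_jQ_{ij}(y_j-x_i)(y_j-x_i)^\top$. Give $N\times N$ arrays the inner product $\langle u,u'\rangle=\sum_{i,j}Q_{ij}\bar u_{ij}u'_{ij}$, with norm $\|\cdot\|_Q$.

Row and column normalization act on variations of $\log Q$ as the orthogonal projections
$$(E_{\rm r}u)_{ij}=u_{ij}-\sum_lQ_{il}u_{il},\qquad(E_{\rm c}u)_{ij}=u_{ij}-\sum_lQ_{lj}u_{lj};$$
compare the local analysis in [13]. The operator $\mathcal T:=(E_{\rm r}E_{\rm c}E_{\rm r})^S$ is self-adjoint with spectrum in $[0,1]$. Its fixed space is $\mathcal N:=\operatorname{ran}E_{\rm r}\cap\operatorname{ran}E_{\rm c}$. Let $\mathcal V$ be the orthogonal complement of $\mathcal N$ in $\operatorname{ran}E_{\rm r}$.

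Let $z_i$ be the variation of $\sqrt{2/\varepsilon}\,\mathcal G_i^{1/2}x_i$. The variation of $-C$ is $Lz\in\operatorname{ran}E_{\rm r}$, where
$$(Lz)_{ij}:=\sqrt{2/\varepsilon}\,(y_j-x_i)^\top\mathcal G_i^{1/2}z_i.$$
The projection $E_{\rm r}$ maps variations of $\log\beta_j$, modulo constants, bijectively onto $\mathcal V$. Hence the variation of $\log Q$ is $u=Lz+v$ with $v\in\mathcal V$, and $(z,v)$ are coordinates for the variation of $(x,\beta)$.

The variation of $\sqrt{2/\varepsilon}\,\mathcal G_i^{1/2}m_i$ is $(L^*u)_i$. The matrix $Q^+$ results from $(Q_{ij}e^{\phi_{ij}})$ by $S$ pairs of normalizations. With $\hat A:=\operatorname{diag}(\hat A_i)$, the Jacobian $\mathcal J$ of the closed loop is therefore given by

$$
z^+=\hat Az+(I-\hat A)L^*u,\qquad u^+=\mathcal T\big(u+L(z^+-z)\big). \tag{18}
$$

### B. Stable equilibria

**Theorem 2.** For (5) and any $S\ge1$, the following hold.

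(i) An equilibrium is locally exponentially stable if $\varepsilon>2\kappa_i\lambda_{\max}(\mathcal G_i\Sigma_i)$ for all $i$.

(ii) If $\varepsilon>\kappa_iD_i^2/2$ for all $i$, the equilibrium is unique and locally exponentially stable. If in addition the agents are identical, it is globally asymptotically stable.

(iii) Suppose the targets are distinct. For all $\varepsilon$ below a threshold independent of $S$, the $N!$ equilibria of Theorem 1(ii) are locally exponentially stable. At every other equilibrium, $\mathcal J$ has an eigenvalue of modulus greater than one. △

*Proof.* (i) Let $(z,u)$ be an eigenvector of (18) with eigenvalue $\lambda$, $|\lambda|\ge1$, and put $w=L^*u$. Then $z_i=H_i(\lambda)w_i$ and $(\lambda-\mathcal T)u=(\lambda-1)\mathcal TLz$. We claim that
$$\operatorname{Re}\langle u,Lz\rangle\ge\|u\|_Q^2. \tag{19}$$
If $\lambda=1$, then $u\in\mathcal N$ is orthogonal to $v$, and equality holds. If $\lambda\ne1$, decompose along the eigenspaces of $\mathcal T$. The component of $u$ in the kernel vanishes. For an eigenvalue $t\in(0,1]$, the component of $Lz$ is $\frac{\lambda-t}{t(\lambda-1)}$ times that of $u$. Since $\operatorname{Re}\frac1{\lambda-1}\ge-\frac12$, this factor has real part at least $\frac{1+t}{2t}\ge1$. This proves (19).

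By the maximum principle, $\operatorname{Re}\,w_i^*H_i(\lambda)w_i\le\kappa_i\|w_i\|^2$. Together with the Cauchy–Schwarz inequality, this gives
$$\|u\|_Q^2\le\sum_i\kappa_i\|w_i\|^2\le\sum_i\frac{2\kappa_i\lambda_{\max}(\mathcal G_i\Sigma_i)}\varepsilon\sum_jQ_{ij}|u_{ij}|^2.$$
The hypothesis forces $u=0$ and then $z=0$, a contradiction.

(ii) Local stability follows from (i), since $\lambda_{\max}(\mathcal G_i\Sigma_i)\le D_i^2/4$. For two equilibria, apply (2) and Lemma 1, the latter to the points $\mathcal G_i^{1/2}y_j$:
$$\sum_iJ(Q_i,Q_i')=\frac2\varepsilon\sum_i\|m_i-m_i'\|^2_{\mathcal G_i}\le\sum_i\frac{D_i^2}{2\varepsilon}J(Q_i,Q_i').$$
As $D_i^2<2\varepsilon$, the equilibria coincide.

For identical agents, fix $i,l$. Along any trajectory put $d=\mathcal G_1^{1/2}(x_i-x_l)$ and $w=\mathcal G_1^{1/2}(m_i-m_l)$, so that $d^+=\hat A_1d+(I-\hat A_1)w$. Up to a term independent of $j$, $\log(Q_{ij}/Q_{lj})$ equals $(2/\varepsilon)(x_i-x_l)^\top\mathcal G_1y_j$. Hence $J(Q_i,Q_l)=2d^\top w/\varepsilon$. Lemma 1 and Parseval's identity, applied to $w$ truncated at time $K$, give
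$$\frac{2\varepsilon}{D_1^2}|w|_K^2\le\sum_{k<K}d(k)^\top w(k)\le\kappa_1|w|_K^2+|w|_K\sum_{k\ge0}\|\hat A_1^kd(0)\|.$$
So $w$ is square summable, $d\to0$, and $J(Q_i,Q_l)\to0$.

Since $\sum_i(r_i/N)Q_{ij}=1/N$, every row of $Q$ tends to the uniform vector. Thus each $x_i$ tends to the centroid of the targets, and $\beta_j\propto Q_{1j}e^{C_{1j}}$ converges projectively.

(iii) Take $\delta=\delta_0$ in (16). Then $\Sigma_i=O(e^{-\delta_0/\varepsilon})$, so (i) applies to the $N!$ equilibria.

Conversely, suppose $\mathcal J$ has spectral radius at most one. By (18), $v^+=\mathcal Tv-(I-\mathcal T)Lz^+$. Adding the traces of the two diagonal blocks of $\mathcal J$ gives
$$\operatorname{tr}\mathcal J=\operatorname{tr}\hat A+\operatorname{tr}(\mathcal T|_{\mathcal V})+\operatorname{tr}\big((I-\hat A)L^*\mathcal TL\big)\ge-nN+(1-\|\hat A\|)\|L^*\mathcal TL\|.$$
Since $\operatorname{tr}\mathcal J\le(n+1)N$ and $\mathcal T$ fixes $\mathcal N$, we obtain
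$$\|L^*u\|^2\le\Theta\|u\|_Q^2\quad(u\in\mathcal N),\qquad\Theta:=\frac{(2n+1)N}{1-\|\hat A\|}. \tag{20}$$

Put $\bar q=\Theta\varepsilon/\delta_0$, and join agent $i$ to target $j$ when $Q_{ij}>\bar q$. Suppose this bipartite graph has a cycle of length $2l$. Set $u_{ij}=\pm1/Q_{ij}$ alternately on the cycle and $u_{ij}=0$ elsewhere. Then $u\in\mathcal N$, $\|u\|_Q^2<2l/\bar q$, and $\|L^*u\|^2\ge2l\delta_0/\varepsilon$. This contradicts (20), so the graph is a forest.

Delete an edge $(i,j)$ and consider the component containing $i$. Its total row sum minus its total column sum is an integer, and this integer differs from $Q_{ij}$ by at most $N^2\bar q$. Hence, for small $\varepsilon$, $Q$ is within $O(\varepsilon)$ of a permutation matrix, which we take to be the identity. Then $x_i=y_i+O(\varepsilon)$, and so
$$Q_{ij}\le e^{a_i-a_j-\delta_0/\varepsilon+O(1)}\qquad(i\ne j).$$

The terms $a_i-a_j$ cancel around a directed cycle of off-diagonal entries. Every such cycle therefore contains an entry of size $O(e^{-\delta_0/\varepsilon})$. The off-diagonal part of the doubly stochastic matrix $Q$ is a circulation, and thus a sum of at most $N^2$ nonnegative cycle flows. It follows that $1-Q_{ii}=O(e^{-\delta_0/\varepsilon})\le\nu$ for small $\varepsilon$. So the equilibrium is one of those in Theorem 1(ii). None of the constants depends on $S$ or on the equilibrium. ∎

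### C. Failure of convergence between the two regimes

Consider two identical planar agents with the energy cost and

$$
y_1=-y_2=\begin{bmatrix}1\\0\end{bmatrix},\qquad A=\begin{bmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{bmatrix},\qquad B=T_h^{-1/2}I. \tag{21}
$$

Then $\mathcal G_i=I$, $\bar A=(1-1/T_h)A$, and $D_i^2/2=2$.

**Theorem 3.** Consider (21) with any $\varepsilon\in(0,2)$ and any $S\ge1$.

(i) For all $\theta$ and $T_h$, there are exactly three equilibria, and the one with $x=0$ is unstable.

(ii) There is a $\theta$ such that, for all large $T_h$, all three equilibria are unstable and $x(k)$ fails to converge for Lebesgue-almost every $(x(0),a(0))$. △

*Proof.* Put $\eta=(1,-1)$. At an equilibrium, $Q_{ij}=(1+\mu\eta_i\eta_j)/2$ and $x_i=\mu y_i$ for some $\mu\in(-1,1)$. This matrix is a scaling of $e^{-C}$ exactly when their cross ratios agree, that is, when $\mu=\tanh(2\mu/\varepsilon)$. The solutions are $0$ and $\pm\mu_*$, with $\mu_*>0$. The slope $s:=2(1-\mu^2)/\varepsilon$ exceeds one at $0$ and, by strict concavity, is less than one at $\pm\mu_*$.

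The arrays $\eta_i\eta_j-\mu$ and $\eta_j-\mu\eta_i$ span $\mathcal N$ and $\mathcal V$, respectively. Their eigenvalues under $\mathcal T$ are $1$ and $t:=\mu^{2S}$. Thus (18) splits into the blocks $\{z_2=-z_1,\ v=0\}$ and $\{z_2=z_1\}$, of dimensions two and three.

Write $(L^*u)_1=(w,0)^\top$, and let $z_{11}$ be the first entry of $z_1$. Then $w=sz_{11}$ in the first block and $w^+=t(w+s\Delta z_{11})$ in the second. Let $H_{11}$ be the upper left entry of $H_1$. The characteristic polynomials of the blocks are

$$
\begin{aligned}
\chi_1(\lambda)&=\det(\lambda I-\bar A)\,\big(1-sH_{11}(\lambda)\big),\\
\chi_2(\lambda)&=\det(\lambda I-\bar A)\,\big(\lambda-t-st(\lambda-1)H_{11}(\lambda)\big).
\end{aligned}
$$

At $\mu=0$ we have $sH_{11}(1)=s>1$ and $H_{11}(\infty)=0$. So $\chi_1$ has a real root greater than one, which proves (i).

Now let $\mu=\pm\mu_*$, and choose $\theta$ with $c:=\cos\theta=\mu_*^2\ge t$. As $T_h\to\infty$, the polynomial $\det(\lambda I-\bar A)H_{11}(\lambda)$ tends to $(1-c)(\lambda+1)$. Hence $\chi_2$ tends to
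$$\lambda^3-(2c+t+b)\lambda^2+(1+2ct)\lambda-(t-b),\qquad b:=st(1-c)>0.$$
By Vieta's formulas, its roots satisfy

$$
\begin{aligned}
\prod_{i<j}(1-\lambda_i\lambda_j)&=1-(1+2ct)+(2c+t+b)(t-b)-(t-b)^2\\
&=2b(t-c-b)<0.
\end{aligned}
$$

For a real cubic with all roots in the closed unit disk, this product is nonnegative. So one root lies outside the disk, and the same holds for $\chi_2$ when $T_h$ is large.

For the last claim we use the null-set argument familiar from saddle avoidance [14]. Both $\chi_1(0)$ and $-\chi_2(0)/t$ tend to $1-s(1-c)>0$, so $\mathcal J$ is invertible at $\mu_*$ for large $T_h$. The closed-loop maps in $(x,\beta)$ and in $(x,a)$ compose the same two analytic maps in opposite orders, so their Jacobians at an equilibrium have the same spectrum. The map in $(x,a)$ is therefore analytic with a Jacobian determinant that is not identically zero. Consequently, preimages of null sets are null.

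At each equilibrium, split the tangent space into the unstable subspace and its spectral complement, with adapted norms. Consider two points of a small closed ball whose difference has an unstable component at least as large as its other component. One step preserves this property and enlarges the unstable component by at least a fixed factor greater than one. The closed set of points whose orbits stay in the ball thus meets each translate of the unstable subspace at most once. By Fubini's theorem it is null. Taking countably many preimages, we see that almost no trajectory converges to an equilibrium.

Finally, if $x(k)$ converges, the uniform contraction property of (1) makes $a(k)$ converge as well, and the limit is an equilibrium. This proves (ii). ∎

For $\theta=0$ we have $\kappa_i=1$, and $\lambda_{\max}(\mathcal G_i\Sigma_i)=1$ at $x=0$. Part (i) therefore shows that the constants $2$ and $1/2$ in Theorem 2 cannot be reduced. Part (ii) shows that no number of Sinkhorn iterations chosen independently of the dynamics guarantees convergence.

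## VII. Conclusion

We proved that one Sinkhorn iteration per step stabilizes a class of nonlinear and constrained agents in two explicit ranges of $\varepsilon$. Stability is global in the upper range, and the regions of attraction do not shrink with $\varepsilon$ in the lower range. For the energy cost, we found sharp constants, identified all stable equilibria for small $\varepsilon$, and showed that convergence can fail between the two ranges.

Two questions remain open. One is whether the threshold of Theorem 2(ii) gives global stability for nonidentical agents. The other is whether, for fixed dynamics and small $\varepsilon$, one iteration per step brings almost every initial state to one of the $N!$ stable equilibria.
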